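\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\X}{\mathbf{X}}
\renewcommand{\O}{\mathbf{O}}
\newcommand{\tp}{^\top}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\title{Estimated Censoring Weights with Many Weak Invalid Instruments:\\
Sharp Limits for Generalized Empirical Likelihood and a Half-Sample Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bu, Su, Zhao and Liu (2025) estimate a causal effect on a right-censored outcome by plugging an estimated censoring distribution into generalized empirical likelihood (GEL) with $m\to\infty$ weak, non-Neyman orthogonal moments. We determine how weak these moments can be. Let $\mu_n^2$ be the concentration parameter. We assume bounded variables, positivity, $m^3+m\mu_n^2=o(n)$ and $\mu_n^2/\sqrt m\to\infty$. The orthogonal nuisances are known or cross-fitted at rate $o\{(nm)^{-1/4}\}$. A correct censoring model is fitted by Kaplan--Meier in $d=o(\sqrt{n/m})$ strata, or by log-linear hazard regression with $d=O(m)$ coefficients. With $k=\min(m,d)$, the estimator is consistent if $k=o(\mu_n^2)$ and has a centered normal limit if $k=o(\mu_n+\sqrt m)$. The over-identification test has its usual limit if $k=o(\sqrt m)$. An example shows that none of these conditions can be weakened. In that example, every regular, asymptotically linear, nonparametric first step fails in the same way. All three conditions on $k$ disappear when the censoring model is fitted on a random half of the sample and GEL is run on the whole sample. Averaging over many such halves recovers the variance of the full-sample plug-in without its bias.
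\end{abstract}

\section{Introduction}

\subsection{Motivation}

Mendelian randomization studies of disease onset use many genetic variants. Each variant is weak and may affect the outcome directly, and most event times are censored. Bu, Su, Zhao and Liu (2025), henceforth BSZL, treat these problems together. They identify the effect through heteroscedasticity of the exposure, adjust for censoring by inverse probability weighting, and combine $m$ moments by GEL. Their moments are not Neyman orthogonal to the censoring distribution $G$. According to their Theorems 2 and 3, estimating $G$ only changes variances, by a term $V_2$ for the estimator and a term $V_3$ for the over-identification statistic.

The price is their Assumption 4(ii),
\begin{equation}\label{bszl}
\sqrt{nm}\,\kappa=o(\mu_n),
\end{equation}
where $\kappa$ is the $L^2$ error of $\hat G$ and $\mu_n^2$ is the concentration parameter. A censoring model of size $d$ typically has $\kappa\asymp\sqrt{d/n}$. If censoring may depend on every instrument, then $d\ge m$ and \eqref{bszl} requires $\mu_n^2\gg m^2$. Yet the reason to use GEL is that it works at $\mu_n^2\asymp m$. We ask whether this gap is real, and whether it can be closed without changing the moments.

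\subsection{Related work}

The identification strategy comes from Lewbel (2012), Tchetgen Tchetgen et al.\ (2021) and Ye et al.\ (2024). Han and Phillips (2006) split a criterion with many moments into signal and noise. Newey and Windmeijer (2009) showed that GEL makes the noise term constant in the parameter. Our analysis tracks how a first step disturbs that term. Related biases from many covariates in linear models were studied by Ackerberg and Devereux (2009) and Anatolyev (2013).

Existing theory for nuisance functions at $\mu_n^2\asymp m$ uses orthogonal moments. Wang, Chan and Ye (2025, Section 2.4) argue that consistency would otherwise require $\kappa=o(n^{-1/2})$. Bu et al.\ (2026) adopt an orthogonal censoring adjustment for interaction-based moments. For fixed $m$, it is known that estimated weights reduce variance (Pierce, 1982; Robins and Rotnitzky, 1992). It is also known that they spoil the chi-squared limit of empirical likelihood (Hjort et al., 2009), which adding the first-step influence function restores (Bravo et al., 2020).

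Our remedy adapts the half-sample device of Rao and Durbin for goodness-of-fit tests (Durbin, 1973; Stephens, 1978). Our variance formula for the averaged estimator has the within-minus-between form of Hoffman et al.\ (2001). We know of no earlier use of these ideas to remove the bias from many weak moments.

\subsection{Our contributions}

We work under Assumptions \ref{a1}--\ref{a3}, which make precise the conditions listed in the abstract.

\begin{enumerate}
\item \textbf{Sharp limits for the plug-in estimator.} Estimating $G$ creates a bias, which we compute. When $m=O(\mu_n^2)$, the condition $\sqrt{md}=o(\mu_n)$ in \eqref{bszl} can be relaxed to $\min(m,d)=o(\mu_n)$ and no further. In our example with $d\asymp m\asymp\mu_n^2$, every GEL estimator is inconsistent. This remains so for every regular, asymptotically linear, nonparametric estimator of $G$.

\item \textbf{Valid inference without orthogonality.} If $G$ is fitted on a random half of the sample, GEL has the same limit law as with $G$ known, whenever $\mu_n^2/\sqrt m\to\infty$. No other fixed sampling fraction does this in general. No estimator is uniformly consistent when $\mu_n^2/\sqrt m\to0$.

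\item \textbf{Over-identification.} The full-sample first step shifts the center of the statistic. In our example, no variance correction $V_3$ can repair this. The half-sample statistic needs no correction.
\end{enumerate}

\subsection{Organization}

Sections \ref{setup} and \ref{est} define the model and the estimators. Section \ref{asy} gives the limit theory and the example, and Section \ref{diag} treats the test. Section \ref{disc} discusses limitations. Proofs are in the Supplementary Material.

\section{Problem Setup}\label{setup}

Let $T$ and $C$ be the log event and censoring times, $A$ the exposure, $\Z\in\mathbb R^m$ the candidate instruments and $\X$ the covariates. Put $\O_A=(A,\Z,\X)$ and $\O_T=(T,\O_A)$. We observe $n$ independent copies of $\O=(Y,\delta,\O_A)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. The law may depend on $n$. We write $\En$ for a sample average, $\|\cdot\|$ for the Euclidean or operator norm, and $c$ for positive constants free of $n$.

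The structural accelerated failure time model of BSZL is
\begin{equation}\label{model}
\begin{aligned}
T&=\beta_0A+\alpha(\Z,\X)+\omega_T(\X,U)+\epsilon,\\
\E(A\mid\Z,\X,U)&=\gamma(\Z,\X)+\omega_A(\X,U),
\end{aligned}
\end{equation}
with $U$ unobserved, $\Z\perp U\mid\X$, $\E(\epsilon\mid\O_A,U)=0$ and $T\perp C\mid\O_A$. Let $f=\E(\Z\mid\X)$, $h_1=\E(A\mid\Z,\X)$ and $h_2=\E(T\mid\Z,\X)$, with residuals $R_Z$, $R_A$ and $R_T$. Let $h_3=\E(R_AR_T\mid\X)$, $h_4=\E(R_A^2\mid\X)$ and $h_5=\E(T\mid\O_A)$. Under \eqref{model},
\[
g(\beta)=R_Z\{R_AR_T-h_3-\beta(R_A^2-h_4)\}
\]
has mean zero at $\beta_0$, because $\E\{R_A(R_T-\beta_0R_A)\mid\Z,\X\}$ depends only on $\X$.

Set $G_0(y\mid\O_A)=P(C\ge y\mid\O_A)$ and $w=\delta/G_0(Y\mid\O_A)$. The censoring-adjusted moment of BSZL is
\begin{equation}\label{psi}
\psi(\beta)=\E\{g(\beta)\mid\O_A\}+wu,\qquad u=R_ZR_A(T-h_5).
\end{equation}
Write $t=\beta-\beta_0$ and $\psi(\beta)=a-tb$, so that $b=R_Z(R_A^2-h_4)$. Define
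\[
\pi=\E b,\quad \Phi=\Cov(b,a),\quad \Omega=\var(b),\quad \Sigma_t=\var(a-tb),
\]
and let $\mu_n^2=n\pi\tp\Sigma_0^{-1}\pi$ and $s_n^2=\mu_n^2+m$. The matrix $\Phi$ is symmetric, since $a$ and $b$ are scalar multiples of $R_Z$.

\begin{assumption}[Many weak moments]\label{a1}
(i) $T$, $A$ and the coordinates of $\Z$ are uniformly bounded, and $G_0(T\mid\O_A)\ge c$. The effect $\beta_0$ is a fixed interior point of a compact interval $\mathcal B$.

(ii) $\|\E R_ZR_Z\tp\|=O(1)$, and the covariance matrix of the $2m$-vector $(g(\beta_0),b)$ has eigenvalues at least $c$.

(iii) $m\to\infty$, $m^3/n\to0$, $m\mu_n^2/n\to0$ and $\mu_n^2/\sqrt m\to\infty$.
\end{assumption}

BSZL also impose $m^3/n\to0$, and their Assumptions 6(iii) and 7 imply $m\mu_n^2/n\to0$. Our last condition is weaker than their $m=O(\mu_n^2)$, and it gives $s_n=o(\mu_n^2)$. The eigenvalues of $\Sigma_t$ are bounded above and below uniformly over $\mathcal B$. GEL is invariant under nonsingular linear maps of the moments, so we use coordinates in which $\Sigma_0=I$.

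\section{Estimation via GEL with a Weighted First Step}\label{est}

\subsection{GEL estimation procedure}

Let $\rho$ be concave and three times continuously differentiable on an open interval around zero, with $\rho(0)=0$ and $\rho'(0)=\rho''(0)=-1$. This covers empirical likelihood, exponential tilting and continuous updating. Let $\hat\psi(\beta)=\hat a-t\hat b$ denote \eqref{psi} with estimated nuisances, and put
\[
\hat Q(\beta)=\sup_\lambda\En\rho\{\lambda\tp\hat\psi(\beta)\},\qquad
\hat\beta\in\arg\min_{\beta\in\mathcal B}\hat Q(\beta).
\]
The supremum is over those $\lambda$ for which all terms are defined.

We fit $\hat G$ with case weights $\omega_1,\dots,\omega_n$. These are drawn independently of each other and of the data, from a fixed bounded nonnegative law with mean one and variance $\sigma^2$. The criterion $\hat Q$ itself is never weighted. The \emph{full-sample} first step of BSZL has $\omega_i=1$ and $\sigma^2=0$. Keeping each subject with probability $p$ gives $\sigma^2=1/p-1$. The \emph{half-sample} first step has $p=1/2$ and $\sigma^2=1$.

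\subsection{Nuisance function estimation}

\begin{assumption}[Orthogonal nuisances]\label{a2}
The functions $f_1,\dots,f_m,h_1,\dots,h_5$ are known, or are cross-fitted over a fixed number of folds by uniformly bounded estimators. The largest of their expected squared $L^2$ errors is $\varepsilon_n^2=o\{(nm)^{-1/2}\}$.
\end{assumption}

\begin{assumption}[Censoring weights]\label{a3}
The weights $\hat w=\delta/\hat G(Y\mid\O_A)$ satisfy:

(i) $\max_i|\hat w_i|=O_p(1)$ and $\En(\hat w-w)^2=o_p\{(nm)^{-1/2}\}$;

(ii) $\|\En\{(\hat w-w)u+\omega\varphi\}\|=o_p(n^{-1/2})$ for some $\varphi=\varphi(\O)$ with $\|\varphi\|\lesssim\sqrt m$ and
\begin{equation}\label{proj}
\E(\varphi\mid\O_T)=0,\qquad \E(wu\varphi\tp)=\E(\varphi\varphi\tp)=:\Delta .
\end{equation}
\end{assumption}

Assumption \ref{a2} uses the rate that BSZL ask of orthogonal nuisances. Assumption \ref{a3}(i) asks only the same rate of $G$, whatever the size of $\mu_n$. Part (ii) describes a likelihood-type fit, for which $\varphi$ is the projection of $wu$ on the scores of the censoring model. By \eqref{proj}, $\E(a\varphi\tp)=\Delta$, so $0\preceq\Delta\preceq I$.

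\begin{proposition}\label{first}
Under Assumption \ref{a1}, each of the following first steps satisfies Assumption \ref{a3}. In both cases $\varphi$ does not depend on the law of $\omega$, and $\tr\Delta\lesssim\min(m,d)$.

(a) \emph{Stratified Kaplan--Meier.} The range of $\O_A$ is split into $d$ strata, each of probability at least $c/d$, and $md^2/n\to0$. The law of $C$ given $\O_T$ depends only on the stratum. For some $y_*$, either $C<y_*$ or $C=\infty$, and $P(Y\ge y_*\mid\text{stratum})\ge c$.

(b) \emph{Log-linear hazard, fitted by maximum likelihood.} The censoring hazard is $\exp\{\theta_0\tp e(y,\O_A)\}$ on a known bounded interval and zero elsewhere. The known vector $e$ has dimension $d=O(m)$ and norm $O(\sqrt d)$. The Fisher information has eigenvalues bounded above and below.
\end{proposition}

Case (b) allows proportional hazards in the exposure and in all $m$ instruments.

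\section{Asymptotic Properties}\label{asy}

\subsection{Bias and variance}

With $\Gamma=I-(1-\sigma^2)\Delta$, define
\[
v_\sigma=n\pi\tp\Gamma\pi+\tr\{(\Omega-2\Phi^2+\Phi\Gamma\Phi)\Gamma\}+\tr\{(\Phi-\Phi\Gamma)^2\}.
\]

\begin{theorem}\label{general}
Under Assumptions \ref{a1}--\ref{a3}, $v_\sigma\asymp s_n^2$ and the following hold.

(i) Uniformly in $\beta\in\mathcal B$,
\begin{equation}\label{crit}
2n\hat Q(\beta)=m+nt^2\pi\tp\Sigma_t^{-1}\pi-(1-\sigma^2)\tr(\Sigma_t^{-1}\Delta)+o_p(\mu_n^2).
\end{equation}

(ii) If $(1-\sigma^2)\tr\Delta=o(\mu_n^2)$, then $\hat\beta\xrightarrow{p}\beta_0$ and, for some $N_n\xrightarrow{d}N(0,1)$,
\[
\mu_n^2(\hat\beta-\beta_0)=\{1+o_p(1)\}\bigl\{(1-\sigma^2)\tr(\Phi\Delta)+v_\sigma^{1/2}N_n\bigr\}.
\]
\end{theorem}

The reason is as follows. The sample moment behaves like an average of $\psi(\beta)-\omega\varphi$, whose variance is
\begin{equation}\label{key}
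\Sigma_t-2\Delta+(1+\sigma^2)\Delta=\Sigma_t-(1-\sigma^2)\Delta.
\end{equation}
The individual moments barely change, so GEL still standardizes by $\Sigma_t$. The mismatch makes the noise term depend on $\beta$. With $\sigma=0$, it pulls $\hat\beta$ toward values at which the moments have small variance.

For the full-sample first steps of Proposition \ref{first}, Theorem \ref{general} gives consistency if $\min(m,d)=o(\mu_n^2)$. It gives a centered normal limit if $\min(m,d)=o(s_n)$. We next show that both conditions are sharp.

\subsection{Limits of the full-sample plug-in}\label{example}

Let $m+1$ be a power of two, and let $\xi_1,\xi_2,\dots$ and $U$ be independent fair signs. Let $\Z$ list the $m$ nonempty products of $\xi_1,\dots,\xi_{\log_2(m+1)}$, so that $\E\Z=0$ and $\E\Z\Z\tp=I$. Put
\begin{equation}\label{ex}
\nu(\Z)=\frac12+\frac{\tau}{\sqrt m}\sum_{j=1}^mZ_j,\qquad
P(A=\pm1\mid\xi,U)=\frac{\nu(\Z)\pm U/4}{2},\qquad T=U,
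\end{equation}
with $A=0$ otherwise. Assume that $m\to\infty$, $m^3/n\to0$, $m\tau^2\to0$ and $n\tau^2/\sqrt m\to\infty$. Independently of everything else, $C$ has hazard $\log4$ on $(-1/2,1/2)$ and is infinite if it survives that interval. Take $\mathcal B=[-1,1]$.

This is model \eqref{model} with $\beta_0=0$ and censoring rate $3/8$. The confounded least squares slope of $T$ on $A$ is $1/2$. Fit Kaplan--Meier in the $d=3\cdot2^L$ strata defined by $(A,\xi_1,\dots,\xi_L)$, where $L\ge1$ and $md^2/n\to0$. Any of these signs not used in $\Z$ form $\X$. Let $k=\min(m,2^L-1)$, which is of order $\min(m,d)$.

\begin{theorem}\label{sharp}
In this example, Assumptions \ref{a1} and \ref{a3} hold and $\mu_n^2\sim n\tau^2$. Under Assumption \ref{a2}, the full-sample estimator has the following properties for every $\rho$.

(i) If $9k/(16\mu_n^2)\to\vartheta\in(0,\infty)$, then
\[
\hat\beta\xrightarrow{p}4+\vartheta-\sqrt{(4+\vartheta)^2-\vartheta}\in(0,1/2).
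\]
If $k/\mu_n^2\to\infty$, then $\hat\beta\xrightarrow{p}1/2$.

(ii) If $k=o(\mu_n^2)$, then $\mu_n^2\hat\beta=9k/128+v_0^{1/2}N_n+o_p(k)$ for some $N_n\xrightarrow{d}N(0,1)$.

Hence $\hat\beta$ is consistent if and only if $k=o(\mu_n^2)$, and $\mu_n^2\hat\beta/v_0^{1/2}\xrightarrow{d}N(0,1)$ if and only if $k=o(s_n)$.
\end{theorem}

When $2^L=m+1$, the strata are the values of $\O_A$. The first step is then the local Kaplan--Meier estimator of BSZL, with a compactly supported kernel and a small bandwidth. Its error is $\kappa\asymp\sqrt{m/n}$, so \eqref{bszl} reads $m=o(\mu_n)$. By Theorem \ref{sharp}, this assumption is necessary for a centered normal limit. Section \ref{pfsharp} gives the same failure with independent instruments and a proportional hazards fit.

One might hope that another estimator of $G$ would do better. Take $2^L=m+1$ and let the orthogonal nuisances be known. Call a first step \emph{regular and asymptotically linear} if it satisfies Assumption \ref{a3}(i) and two further conditions.

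\begin{itemize}
\item $\|\En(\hat a-a^*)\|=o_p(n^{-1/2})$ for some centered function $a^*$ of $\O$ alone, with $\|a^*\|\lesssim\sqrt m$ and $\|\var(a^*)\|=O(1)$.
\item Let $\ell$ be any sequence of unit vectors. Let $\chi(\O)$ be any centered sequence with $\E\chi^2=O(1)$ and $\|\chi\|_\infty=o(\sqrt n)$. Under sampling from $dP_\chi=(1+\chi/\sqrt n)\,dP$, every weak limit point of $\sqrt n\,\ell\tp\{\En\hat a-\E_{P_\chi}g(\beta_0)\}$ has mean zero.
\end{itemize}

In the example, $T=1$ exactly when $Y>-1$, so $g(\beta_0)$ is a function of $\O$. Each $P_\chi$ arises from censoring that is independent of $T$ given $\O_A$. The second condition therefore says that the weights correct for censoring to first order, however it depends locally on $\O_A$. This is the sense in which the first step is nonparametric.

\begin{theorem}\label{barrier}
In the example with $2^L=m+1$ and known orthogonal nuisances, use any regular and asymptotically linear first step and any $\rho$. Then Theorem \ref{sharp}(i) holds with $k=m$. If $m=o(\mu_n^2)$, then for some $N_n\xrightarrow{d}N(0,1)$,
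\[
\mu_n\hat\beta=\Bigl\{\frac9{128}+o_p(1)\Bigr\}\frac m{\mu_n}+\frac{\sqrt7}{4}N_n .
\]
In all cases, $2n\hat Q(\hat\beta)\le\{7/16+o_p(1)\}m$.
\end{theorem}

\subsection{The half-sample estimator}

A randomized first step escapes Theorem \ref{barrier}, because its expansion involves $\omega$ as well as $\O$. By \eqref{key}, the right amount of noise is $\sigma^2=1$, whatever $\Delta$ may be.

Let $\hat\beta^{(1)},\dots,\hat\beta^{(B)}$ use independently drawn half-samples for $\hat G$, and let $\bar\beta_B$ be their mean. Evaluate $\hat\Sigma=\En\hat\psi\hat\psi\tp$ and $\hat\Phi=\En\hat b\hat\psi\tp$ at the first replicate. With $\hat\Omega=\En\hat b\hat b\tp$ and $\hat D=\sqrt n\,\En\hat b$, put
\[
\hat\mu^2=\hat D\tp\hat\Sigma^{-1}\hat D-\tr(\hat\Sigma^{-1}\hat\Omega),\qquad
\hat v=\hat D\tp\hat\Sigma^{-1}\hat D-\tr\{(\hat\Sigma^{-1}\hat\Phi)^2\}.
\]

\begin{theorem}\label{half}
Suppose that Assumptions \ref{a1}--\ref{a3} hold for the half-sample first step.

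(i) $\mu_n^2(\hat\beta^{(1)}-\beta_0)/v_1^{1/2}\xrightarrow{d}N(0,1)$, where $v_1=\mu_n^2+\tr(\Omega-\Phi^2)$. Also $\hat\mu^2/\mu_n^2\xrightarrow{p}1$ and $\hat v/v_1\xrightarrow{p}1$.

(ii) We have $v_0\le v_1$. For fixed $B$,
\[
\frac{\mu_n^2(\bar\beta_B-\beta_0)}{\{v_0+(v_1-v_0)/B\}^{1/2}}\xrightarrow{d}N(0,1).
\]

(iii) As $n\to\infty$ and then $B\to\infty$, the Wald interval centered at $\bar\beta_B$ attains its nominal coverage when its squared standard error is
\[
\Bigl\{\frac{\hat v}{\hat\mu^4}-\frac1B\sum_{r=1}^B(\hat\beta^{(r)}-\bar\beta_B)^2\Bigr\}_+ .
\]
\end{theorem}

Part (i) gives the variance of Newey and Windmeijer (2009) for known $G_0$. It needs neither \eqref{bszl} nor the term $V_2$. By part (ii), averaging approaches the smaller variance $v_0$ of the full-sample plug-in and has none of its bias. None of these calculations requires an estimate of $\varphi$.

The fraction $1/2$ cannot be changed. In the example with $s_n\ll k\ll\mu_n^2$, Theorem \ref{general}(ii) makes the standardized bias diverge for every $\sigma^2\ne1$.

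The remaining condition on strength is the familiar one from linear instrumental variables (Mikusheva and Sun, 2022). A standard mixture argument shows that its order is right here too.

\begin{proposition}\label{floor}
Let $m\to\infty$ with $m+1$ a power of two, $m^3/n\to0$ and $n\tau^2=o(\sqrt m)$. There is a family of laws satisfying \eqref{model} and Assumption \ref{a1}(i)--(ii), with $\mu_n^2\asymp n\tau^2$, over which no estimator of $\beta_0$ is uniformly consistent, even if $G_0$ is known.
\end{proposition}

\section{Model Diagnostics}\label{diag}

Consider the over-identification statistic $J_n=\{2n\hat Q(\hat\beta)-(m-1)\}/\sqrt{2(m-1)}$ when the model is correct.

\begin{theorem}\label{test}
Suppose that Assumptions \ref{a1}--\ref{a3} hold.

(i) With the half-sample first step, $J_n\xrightarrow{d}N(0,1)$.

(ii) With the full-sample first step, $J_n\xrightarrow{d}N(0,1)$ if and only if $\tr\Delta=o(\sqrt m)$. If $\tr\Delta/\sqrt m\to\infty$, then $J_n\xrightarrow{p}-\infty$.
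\end{theorem}

In the example, $\tr\Delta\sim9k/16$. With $k=m$, the statistic is negative with probability tending to one, even when \eqref{bszl} holds. Dividing it by $(1+V_3)^{1/2}$ cannot give a standard normal limit. Thus the conclusion of Theorem 3 of BSZL fails in this design, in which $\O_A$ is discrete. Table \ref{tab} collects the conditions.

\begin{table}[h]
\centering
\caption{Conditions needed beyond Assumptions \ref{a1}--\ref{a2} for the first steps of Proposition \ref{first}. Each full-sample condition is necessary in the example.}\label{tab}
\begin{tabular}{lll}
\hline
 & Full sample & Half sample\\ \hline
Consistency & $\min(m,d)=o(\mu_n^2)$ & none\\
Centered normal limit & $\min(m,d)=o(\mu_n+\sqrt m)$ & none\\
Over-identification test & $\min(m,d)=o(\sqrt m)$ & none\\ \hline
\end{tabular}
\end{table}

\section{Discussion}\label{disc}

Under many weak moments, GEL needs the variance of the averaged moment to agree with the variance of the individual moments. Neyman orthogonality secures this agreement. So does a likelihood-type first step that uses half of the data.

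Our positive results rely on Assumption \ref{a3}(ii), and they do not cover black-box estimators of $G$. We have not verified that assumption for kernel smoothing over continuous covariates. Unlike BSZL, we cross-fit the orthogonal nuisances and assume bounded variables. We make no claim of semiparametric efficiency, and none about their simulations or data analysis.

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\LARGE\textbf{Supplementary Material}\end{center}

\section{Proof of Proposition \ref{first}}

\textit{(a)} Fix a stratum $j$, of probability $p_j$. Let $K(y)=P(C>y\mid j)$ have cumulative hazard $\Lambda$ and weighted Kaplan--Meier estimator $\hat K$. Since $K\ge c$, $\Lambda$ is bounded. All integrals are over $y<y_*$, and a subscript $-$ denotes a left limit.

For a subject in the stratum, put
\[
R_i(y)=I(T_i>y,\,C_i\ge y),\qquad M_i(y)=I(Y_i\le y,\delta_i=0)-\int^yR_i\,d\Lambda .
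\]
Set both to zero for other subjects. Given all $(\O_{T,i},\omega_i)$, the $M_i$ are independent martingales with $d\langle M_i\rangle=R_i(K/K_-)\,d\Lambda$. Let $r=\E R_i\ge cp_j$, $\hat r=\En\omega R$, $\bar M=\En\omega M$ and $\iota=I(\hat r\ge cp_j/2)$. Then $d\langle\bar M\rangle\lesssim n^{-1}\hat r\,d\Lambda$. Define
\[
H(y)=\int^y\frac{\hat K_-}{K}\,\frac{\iota}{\hat r}\,d\bar M,\qquad
H^0(y)=\int^y\frac{K_-}{K}\,\frac{\iota}{r}\,d\bar M .
\]
The Duhamel identity (Andersen et al., 1993, Section II.6) states that $\hat K/K=1-H$ as long as $\iota=1$.

Doob's inequality gives $\E\sup H^2\lesssim(np_j)^{-1}$. The two integrands differ by at most a constant times $\iota\hat r^{-1}(|H_-|+|\hat r/r-1|)$, and $\E(\hat r/r-1)^2\lesssim(np_j)^{-1}$. A second use of Doob's inequality gives $\E\sup(H-H^0)^2\lesssim(np_j)^{-2}$.

Now $\sum_j(np_j)^{-1}\lesssim d^2/n\to0$. By Chebyshev's inequality, with probability tending to one every stratum has $\iota\equiv1$, $\sup|H|\le1/2$ and sample frequency at most $2p_j$. On that event,
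\[
\hat w_i=w_i\{1+H^0(Y_i-)+O(\sup H^2+\sup|H-H^0|)\}.
\]
The weights are bounded and $\En(\hat w-w)^2=O_p(d/n)$, which gives Assumption \ref{a3}(i). The remainder contributes $O_p(\sqrt m\,d/n)=o_p(n^{-1/2})$ to $\En(\hat w-w)u$.

The linear part is $n^{-2}\sum_{i,l}w_iu_i\omega_lk_{il}$, where $k_{il}=\int_{y<Y_i}K_-(Kr)^{-1}dM_l$ is computed in the stratum of subject $i$. We have $\E|k_{ii}|\lesssim d$. For $i\ne l$, we have $\E(k_{il}\mid\O_i)=0$ and $\E k_{il}^2\lesssim d$. By Hoeffding's decomposition, the linear part is $-\En\omega\varphi+O_p(\sqrt m\,d/n)$, where in stratum $j$
\begin{equation}\label{phikm}
\varphi=-\int\frac{\E(u\mid j,\,T>y)}{K(y)}\,dM(y).
\end{equation}
Clearly $\|\varphi\|\lesssim\sqrt m$ and $\E(\varphi\mid\O_T)=0$.

Write \eqref{phikm} as $\int\phi_j\,dM$. On $\{\delta=1\}$ it equals $-\int_{y<T}\phi_j\,d\Lambda$. Therefore $\E(wu\varphi\tp)$ and $\E(\varphi\varphi\tp)$ both equal $-\sum_j\int\E\{uI(j,T>y)\}\phi_j\tp d\Lambda$, which proves \eqref{proj}. By Cauchy--Schwarz, $P(j,T>y)\|\E(u\mid j,T>y)\|^2\le\|\E uu\tp\|\lesssim1$. Hence $\tr\Delta\lesssim d$, and $\tr\Delta\le m$ because $\Delta\preceq I$.

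\textit{(b)} Let $\Lambda$ be the true conditional cumulative hazard and $e^*=\int^Ye\,d\Lambda$. Assumption \ref{a1}(i) bounds $\Lambda(Y)$. The score $\dot l=(1-\delta)e(Y,\O_A)-e^*$ has norm $O(\sqrt d)$ and mean zero given $\O_T$. Let $\mathcal I=\E\dot l\dot l\tp$.

If $\|\theta-\theta_0\|=O(\sqrt{d/n})$, then $|(\theta-\theta_0)\tp e|=O(d/\sqrt n)$. On such balls, the negative Hessian of the weighted average log likelihood is therefore $\mathcal I+O_p(d/\sqrt n)$. Concavity yields
\[
\hat\theta-\theta_0=\mathcal I^{-1}\En\omega\dot l+O_p(d^{3/2}/n).
\]
Next,
\[
\hat w_i=w_i\Bigl[1+(\hat\theta-\theta_0)\tp e_i^*+O\Bigl(\int^{Y_i}\{(\hat\theta-\theta_0)\tp e\}^2d\Lambda\Bigr)\Bigr].
\]
The integral has sample average $O_p(d/n)$, and it bounds the square of the linear term up to a constant. Both terms are uniformly $o_p(1)$. This gives Assumption \ref{a3}(i).

Since $\dot l=-e^*$ when $\delta=1$, we have $\En(wue^{*\top})=-\E(wu\dot l\tp)+O_p(\sqrt{md/n})$. The matrix $\E(wu\dot l\tp)$ has bounded norm. Thus Assumption \ref{a3}(ii) holds with $\varphi=\E(wu\dot l\tp)\mathcal I^{-1}\dot l$ and remainder $O_p(m^{3/2}/n)$. This $\varphi$ is a linear projection, so \eqref{proj} holds and $\Delta$ has rank at most $d$. \qed

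\section{Some useful lemmas and their proofs}

Assumption \ref{a1} is in force throughout this section, and $t$ ranges over $\mathcal B-\beta_0$. For a centered vector $a^*$, put $S=\sqrt n\,\En a^*$ and $D=\sqrt n\,\En b$.

\begin{lemma}\label{reduce}
Under Assumptions \ref{a2} and \ref{a3}, with $a^*=a-\omega\varphi$:

(i) $\|\sqrt n\,\En\hat a-S\|+\|\hat D-D\|=o_p(1)$;

(ii) the sample second-moment matrix of $(\hat a,\hat b)$ is within $o_p(m^{-1/2})$ of the covariance matrix of $(a,b)$;

(iii) $\max_i(\|\hat a_i\|+\|\hat b_i\|)=O_p(\sqrt m)$.

Parts (ii) and (iii) do not use Assumption \ref{a3}(ii).
\end{lemma}

\begin{proof}
Let $\tilde a$ use the estimated orthogonal nuisances and the true $w$. Then $\hat a=\tilde a+(\hat w-w)\hat u$. By boundedness, every coordinate of $\tilde a-a$, $\hat b-b$ and $\hat u-u$ has mean square $O(\varepsilon_n^2)$.

Condition on the training data for one fold. Since $\E\{\hat h_5+w(Y-\hat h_5)\mid\O_T\}=T$, the mean of $\tilde a$ does not involve $\hat h_5$. The means of $\tilde a-a$ and $\hat b-b$ are polynomial in the other errors. Their linear terms vanish because
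\begin{gather*}
\E(R_Z\mid\X)=0,\qquad \E(R_A\mid\Z,\X)=\E(R_T\mid\Z,\X)=0,\\
\E(R_AR_T-h_3\mid\X)=\E(R_A^2-h_4\mid\X)=0 .
\end{gather*}
By Cauchy--Schwarz, these means have norm $O_p(\sqrt m\,\varepsilon_n^2)$. The fold averages deviate from them by $O_p(\varepsilon_n\sqrt{m/n})$. Both quantities are $o_p(n^{-1/2})$. So is $\|\En(\hat w-w)(\hat u-u)\|$, again by Cauchy--Schwarz. Assumption \ref{a3}(ii) now gives (i).

The sample second-moment matrix of $(a,b)$ is within $O_p(m/\sqrt n)=o_p(m^{-1/2})$ of its mean in Frobenius norm. Centering changes that mean by $\|\pi\|^2=o(1/m)$. Moreover,
\[
\En(\|\hat a-a\|^2+\|\hat b-b\|^2)=o_p(\sqrt{m/n})=o_p(1/m).
\]
Cauchy--Schwarz gives (ii), and (iii) follows from boundedness.
\end{proof}

\begin{lemma}\label{quad}
Let $x_i$ be independent, identically distributed, centered vectors of dimension $O(m)$. Suppose that $\|x_i\|\lesssim\sqrt m$ and that their covariance $\Xi$ has bounded norm. For a nonrandom vector $\ell$ and a nonrandom symmetric matrix $N$, put
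\[
x=n^{-1/2}\sum_ix_i,\qquad W=\ell\tp x+x\tp Nx-\tr(N\Xi).
\]
Then $\E W^2\lesssim\|\ell\|^2+m\|N\|^2$. If the right side is bounded, then
\[
\E e^{\mathrm iW}=\exp\bigl[-\tfrac12\ell\tp\Xi\ell-\tr\{(N\Xi)^2\}\bigr]+o(1).
\]
\end{lemma}

\begin{proof}
The off-diagonal part of $x\tp Nx$ has variance at most $2\tr\{(N\Xi)^2\}$. The diagonal part has variance $O(\|N\|^2m^2/n)$. This proves the first claim.

For the second, use Lindeberg's method and replace the $x_i$ one at a time by $N(0,\Xi)$ vectors. Let $x_-$ be the normalized sum without subject $i$. That subject adds $\eta_1+\eta_2$ to $W$, where
\[
\eta_1=n^{-1/2}(\ell+2Nx_-)\tp x_i,\qquad \eta_2=n^{-1}x_i\tp Nx_i .
\]
We have
\[
e^{\mathrm i(\eta_1+\eta_2)}=1+\mathrm i(\eta_1+\eta_2)-\eta_1^2/2+O(|\eta_1|^3+|\eta_1\eta_2|+\eta_2^2).
\]
Given $x_-$, the mean of the explicit terms is unchanged by the replacement. Since $\E\|x_-\|^4\lesssim m^2$ and $\|N\|\lesssim m^{-1/2}$, the remainder has mean $O\{(m/n)^{3/2}\}$. The total error is $O(\sqrt{m^3/n})$.

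In the Gaussian case, diagonalization gives $W=\sum_j\{c_jz_j+c_j'(z_j^2-1)\}$ with independent standard normal $z_j$. Here $\sum_j(c_j^2+c_j'^2)=O(1)$ and $\max_j|c_j'|\to0$. Expanding the characteristic function gives the claim.
\end{proof}

\begin{lemma}\label{gel}
Suppose that the conclusions of Lemma \ref{reduce} hold for some centered $a^*$. Suppose also that the pairs $(a_i^*,b_i)$ are independent and identically distributed, $\|a^*\|\lesssim\sqrt m$ and $\|\var(a^*)\|=O(1)$. Let $F(t)=\tr\{\Sigma_t^{-1}\var(a^*-tb)\}$.

(i) Uniformly in $t$, $2n\hat Q(\beta_0+t)=nt^2\pi\tp\Sigma_t^{-1}\pi+F(t)+o_p(\mu_n^2)$.

(ii) $2n\hat Q(\beta_0)=\|S\|^2+o_p(\sqrt m)$.

(iii) If $\sup_t(|F'|+|F''|)=o(\mu_n^2)$, then $\hat\beta\xrightarrow{p}\beta_0$ and
\[
\{1+o_p(1)\}\,\mu_n^2(\hat\beta-\beta_0)=(D-\Phi S)\tp S+o_p(s_n),
\]
where $\E(D-\Phi S)\tp S=-F'(0)/2$. If also $F'(0)=O(s_n)$, then $2n\hat Q(\hat\beta)=\|S\|^2+o_p(\sqrt m)$.
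\end{lemma}

\begin{proof}
All stochastic orders are uniform in $t$. Put $z_t=\sqrt n\,\En\hat\psi(\beta_0+t)=S-tD+o_p(1)$. Then $\|z_t\|=O_p(r_t)$, where $r_t=\sqrt m+|t|\mu_n\lesssim s_n$.

\textit{The inner problem.} On a ball $\|\lambda\|\le c_1\|z_t\|/\sqrt n$, we have
\[
\max_i|\lambda\tp\hat\psi_i|=O_p(r_t\sqrt{m/n})=o_p(1).
\]
The inner objective is strongly concave there. For large $c_1$, it is negative on the boundary unless $z_t=0$. Its global maximizer $\lambda_t$ therefore lies in the ball, and the implicit function theorem makes $\lambda_t$ differentiable.

Use $\rho(x)=-x-\{1+O(|x|)\}x^2/2$ and $\rho'(x)=-1-\{1+O(|x|)\}x$. The first-order condition and the envelope theorem give
\begin{align*}
\sqrt n\,\lambda_t&=-(\Sigma_t+E_1)^{-1}z_t,\\
2n\hat Q&=-2\sqrt n\,\lambda_t\tp z_t-n\lambda_t\tp(\Sigma_t+E_2)\lambda_t,\\
n\hat Q'&=\sqrt n\,\lambda_t\tp\hat D+n\lambda_t\tp(\Phi-t\Omega+E_3)\lambda_t .
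\end{align*}
By Lemma \ref{reduce}(ii) and $m/\sqrt n=o(m^{-1/2})$, the matrices $E_j$ have norm at most
\[
e_t=o_p(m^{-1/2})+O_p(|t|\mu_n\sqrt{m/n}).
\]

\textit{A quadratic approximation.} Let $\mathcal L(t)=(S-tD)\tp\Sigma_t^{-1}(S-tD)$, and note that $\partial_t\Sigma_t=-2(\Phi-t\Omega)$. Assumption \ref{a1}(iii) gives $\mu_ns_n^2\sqrt{m/n}=o(\mu_n^2)$. It follows that
\begin{align}
|2n\hat Q-\mathcal L|&=O_p(e_tr_t^2)+o_p(r_t)=o_p(\mu_n^2),\label{L0}\\
|2n\hat Q'-\mathcal L'|&=O_p(e_tr_ts_n)+o_p(s_n)=o_p(s_n+|t|\mu_n^2).\label{L1}
\end{align}
The middle expression in \eqref{L0} is $o_p(\sqrt m)$ when $|t|\mu_n=O_p(\sqrt m)$. This proves (ii).

We have $\E\mathcal L(t)=nt^2\pi\tp\Sigma_t^{-1}\pi+F(t)$. The function $\mathcal L-\E\mathcal L$ and its first three derivatives are forms covered by Lemma \ref{quad}, with $\|\ell\|\lesssim\mu_n$ and $\|N\|\lesssim1$. On a fixed interval, $\sup h^2\lesssim\int(h^2+h'^2)$. Hence $\mathcal L-\E\mathcal L$ and its first two derivatives are uniformly $O_p(s_n)=o_p(\mu_n^2)$. With \eqref{L0}, this proves (i).

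\textit{The minimizer.} Under the hypothesis of (iii), $F(t)=F(0)+o(\mu_n^2)$. Also $nt^2\pi\tp\Sigma_t^{-1}\pi\gtrsim t^2\mu_n^2$, so $\hat t=\hat\beta-\beta_0=o_p(1)$. Between $0$ and $\hat t$, we have $\mathcal L''=2\mu_n^2+o_p(\mu_n^2)$. The equation $\hat Q'(\hat\beta)=0$, together with \eqref{L1} and $\mathcal L'(0)=-2(D-\Phi S)\tp S$, gives the expansion. Its mean follows from $\E\mathcal L'(0)=F'(0)$.

If $F'(0)=O(s_n)$, then $\hat t=O_p(s_n/\mu_n^2)$. Thus $|\hat t|\mu_n=O_p(\sqrt m)$ and $\mathcal L(\hat t)-\mathcal L(0)=O_p(1+m/\mu_n^2)=o_p(\sqrt m)$. The last claim follows from \eqref{L0}.
\end{proof}

\section{Proof of Theorem \ref{general}}

Take $a^*=a-\omega\varphi$. By \eqref{proj}, $\E(a\varphi\tp)=\Delta$ and $\E(b\varphi\tp)=0$. So $\var(a^*)=\Gamma$, $\Cov(b,a^*)=\Phi$, and \eqref{key} holds. Consequently
\[
F(t)=m-(1-\sigma^2)\tr(\Sigma_t^{-1}\Delta),\qquad -F'(0)/2=(1-\sigma^2)\tr(\Phi\Delta).
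\]
Since $\Delta\succeq0$, we have $|F'|+|F''|\lesssim|1-\sigma^2|\tr\Delta$. Lemmas \ref{reduce} and \ref{gel} give part (i). They reduce part (ii) to the normality of $(D-\Phi S)\tp S$.

After centering, this is a form in $x_i=(a_i^*,b_i-\pi)$ as in Lemma \ref{quad}, with
\[
\ell=\begin{pmatrix}\sqrt n\,\pi\\0\end{pmatrix},\qquad
N=\begin{pmatrix}-\Phi&I/2\\I/2&0\end{pmatrix}.
\]
We have $\var(D-\Phi S)=\Omega-2\Phi^2+\Phi\Gamma\Phi$ and $\Cov(D-\Phi S,S)=\Phi-\Phi\Gamma$. By the Gaussian fourth-moment formula, $\ell\tp\Xi\ell+2\tr\{(N\Xi)^2\}=v_\sigma$.

Since $\E(a^*\mid\O_T)=g(\beta_0)$, Assumption \ref{a1}(ii) gives $\Xi\succeq cI$. Therefore $v_\sigma\asymp\|\ell\|^2+\tr N^2\asymp s_n^2$. Applying Lemma \ref{quad} to multiples of the form divided by $v_\sigma^{1/2}$ completes the proof. \qed

\section{Proofs of Theorems \ref{sharp} and \ref{barrier}}\label{pfsharp}

\textit{The moments in the example.} Here $f=0$, $h_1=h_2=0$, $h_3=1/4$, $h_4=1/2$ and $h_5=A/\{4\nu(\Z)\}$. Thus
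\[
g(0)=\Z(AT-\tfrac14),\quad b=\Z(A^2-\tfrac12),\quad u=\Z A(T-h_5),\quad a=g(0)+(w-1)u .
\]
If $T=-1$, then $w=1$. If $T=1$, then $w=4I(C=\infty)$, which has mean 1 and variance 3.

When $\nu=1/2$, the events $\{T=1,A=1\}$ and $\{T=1,A=-1\}$ have probabilities $3/16$ and $1/16$. Direct calculation then gives
\begin{gather*}
\var(AT)=\tfrac7{16},\qquad \Cov(AT,A^2)=\tfrac18,\qquad \var(A^2)=\tfrac14,\\
\E\{(w-1)^2A^2(T-h_5)^2\}=3\bigl(\tfrac3{16}\cdot\tfrac14+\tfrac1{16}\cdot\tfrac94\bigr)=\tfrac9{16}.
\end{gather*}
We have $\E\Z\Z\tp=I$ and $\sup|\nu-1/2|\le\tau\sqrt m\to0$. Hence, up to $o(1)$ in operator norm,
\begin{equation}\label{exmat}
\var\{g(0)\}=\tfrac7{16}I,\quad \Phi=\tfrac18I,\quad \Omega=\tfrac14I,\quad \Sigma_t=q(t)I,
\end{equation}
where $q(t)=1-t/4+t^2/4$. Also $\|\pi\|=\tau$. So Assumption \ref{a1} holds and $\mu_n^2\sim n\tau^2$. Normalizing by $\Sigma_0^{-1/2}=I+o(1)$ changes none of these limits.

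Proposition \ref{first}(a) applies with $y_*=1/2$. When $T=1$, $\int K^{-1}dM=1-w$. Thus \eqref{phikm} becomes $\varphi=(w-1)\E(u\mid\text{stratum},T=1)$.

Write $\xi_{\le L}=(\xi_1,\dots,\xi_L)$. By Bayes' rule, in each stratum the conditional mean of $u$ equals
\[
A(1-A/2)\,\E(\Z\mid\xi_{\le L})+\E(\Z\eta\mid\xi_{\le L}),
\]
where $\eta$ is a function of the signs with $\sup|\eta|=O(\tau\sqrt m)$. We have $\|\E(\Z\mid\xi_{\le L})\|^2=k$. By Bessel's inequality and $\|\Z\|^2=m$, the second term has squared norm at most $\min(2^L,m)\sup\eta^2=o(k)$. Therefore $\tr\Delta\sim9k/16$. Since $\Delta\succeq0$, \eqref{exmat} gives $\tr(\Phi\Delta)\sim9k/128$.

\textit{Proof of Theorem \ref{sharp}.} Part (ii) is Theorem \ref{general}(ii). For part (i), \eqref{crit} becomes
\begin{equation}\label{excrit}
2n\hat Q(t)-m=\frac{\mu_n^2t^2-9k/16}{q(t)}+o_p(\mu_n^2+k).
\end{equation}
The derivative of $(t^2-\vartheta)/q(t)$ has the sign of $-\{t^2-(8+2\vartheta)t+\vartheta\}$. This quadratic has one root in $(0,1/2)$ and one above 4. The smaller root is the unique minimizer on $[-1,1]$. If $k/\mu_n^2\to\infty$, divide \eqref{excrit} by $k$. The limit is a positive multiple of $-1/q(t)$, which is uniquely minimized at $1/2$. The two equivalences follow by passing to subsequences. \qed

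\textit{A variant with independent instruments.} Let the $Z_j$ in \eqref{ex} be independent fair signs. Fit Proposition \ref{first}(b) on $(-1/2,1/2)$ with $e=(1,A\Z\tp)\tp$. Then \eqref{exmat} is unchanged. Up to $o(1)$, the blocks of $\E(wu\dot l\tp)$ and $\mathcal I$ that belong to $A\Z$ are $-(3/16)(\log4)I$ and $(3/16)I$, and the intercept contributes nothing. Hence $\Delta=(3/16)(\log4)^2I+o(1)$. The preceding proof applies with $k=m$ and with this constant in place of $9/16$.

\textit{Proof of Theorem \ref{barrier}.} We use the uniqueness of the influence function in a nonparametric model (Newey, 1994), in operator-norm form. Let $\ell$ be a leading unit eigenvector of $\var\{a^*-g(0)\}$, and let $\chi=\ell\tp\{a^*-g(0)\}$. This $\chi$ is admissible because $\|\chi\|_\infty\lesssim\sqrt m$.

Pass to a subsequence on which the covariance matrix of $(\ell\tp a^*,\chi)$ converges. The log likelihood ratio of $P_\chi^n$ to $P^n$ is $\sqrt n\,\En\chi-\E\chi^2/2+o_p(1)$. Apply the Lindeberg central limit theorem and Le Cam's third lemma (van der Vaart, 1998, Example 6.7). Under $P_\chi$, the statistic $\sqrt n\,\ell\tp\{\En\hat a-\E_{P_\chi}g(0)\}$ has a normal limit with mean
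\[
\lim\bigl[\E(\ell\tp a^*\chi)-\E\{\ell\tp g(0)\chi\}\bigr]=\lim\E\chi^2 .
\]
Regularity forces this mean to be zero. Thus $\|\var\{a^*-g(0)\}\|\to0$.

By \eqref{exmat}, the coefficients of the matrix polynomial $\var(a^*-tb)$ are those of $\{q(t)-9/16\}I$, up to $o(1)$. Hence
\[
F(t)=m-\frac{9m}{16\,q(t)}+o(m),
\]
and the expansion also holds for the first two derivatives. Lemma \ref{gel}(i) gives \eqref{excrit} with $k=m$.

If $m=o(\mu_n^2)$, Lemma \ref{gel}(iii) applies with $-F'(0)/2\sim9m/128$. By Lemma \ref{quad}, the centered form divided by $\mu_n$ converges to $N(0,7/16)$. Finally, $2n\hat Q(\hat\beta)\le2n\hat Q(0)=\|S\|^2+o_p(\sqrt m)=\{7/16+o_p(1)\}m$. \qed

\section{Proofs of Theorem \ref{half} and Proposition \ref{floor}}

\textit{Theorem \ref{half}(i).} The limit law is Theorem \ref{general} with $\sigma^2=1$. By Lemma \ref{reduce},
\[
\hat\mu^2=D\tp\Sigma_{\hat t}^{-1}D-\tr(\Sigma_{\hat t}^{-1}\Omega)+o_p(s_n+s_n^2/\sqrt m).
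\]
The remainder is $o_p(\mu_n^2)$. As in the proof of Lemma \ref{gel}, $D\tp\Sigma_t^{-1}D-\tr(\Sigma_t^{-1}\Omega)=n\pi\tp\Sigma_t^{-1}\pi+O_p(s_n)$ uniformly in $t$. Since $\hat t=o_p(1)$, we get $\hat\mu^2/\mu_n^2\xrightarrow{p}1$. Consistency of the matrices in operator norm gives $\hat v=\|D\|^2-\tr\Phi^2+o_p(s_n^2)=v_1+o_p(s_n^2)$.

\textit{Theorem \ref{half}(ii).} Let $S_0=\sqrt n\,\En(a-\varphi)$ and $\zeta_r=\sqrt n\,\En(1-\omega^{(r)})\varphi$. Replicate $r$ has $S=S_0+\zeta_r$. By Lemma \ref{gel}(iii), $\mu_n^2(\hat\beta^{(r)}-\beta_0)=W_0+W_r+o_p(s_n)$, where
\begin{align*}
W_0&=(D-\Phi S_0)\tp S_0-\tr(\Phi\Delta),\\
W_r&=(D-2\Phi S_0)\tp\zeta_r-\zeta_r\tp\Phi\zeta_r+\tr(\Phi\Delta).
\end{align*}
The $\zeta_r$ have covariance $\Delta$. They are uncorrelated with one another and with $(S_0,D)$. By Lemma \ref{quad} and the Cram\'er--Wold device, $(W_0,\dots,W_B)/s_n$ is asymptotically centered normal, with covariances computed as if $(S_0,D,\zeta_1,\dots,\zeta_B)$ were Gaussian.

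In that Gaussian model, $W_1,\dots,W_B$ are independent and centered given $(S_0,D)$. So $W_0,\dots,W_B$ are uncorrelated. The proof of Theorem \ref{general} gives $\var(W_0)=v_0$ and $\var(W_0+W_r)=v_1$. Hence $\var(W_r)=v_1-v_0\ge0$, and (ii) follows.

\textit{Theorem \ref{half}(iii).} Pass to a subsequence on which $v_0/v_1\to\varrho$. Then $\varrho\ge c$, because $v_0\asymp v_1$. After multiplication by $\mu_n^4/v_1$, the squared standard error converges in law to $\{1-(1-\varrho)\chi^2_{B-1}/B\}_+$. Jointly, $\mu_n^2(\bar\beta_B-\beta_0)/v_1^{1/2}$ converges to $N\{0,\varrho+(1-\varrho)/B\}$. As $B\to\infty$, the first limit tends to $\varrho$ in probability, uniformly over $\varrho\in[c,1]$. \qed

\textit{Proposition \ref{floor}.} Keep $\Z$, $U$, $C$ and the rule for $A$ from Section \ref{example}. Now take $\nu=1/2+\pi\tp\Z$ with $\pi\in\{\pm\tau/\sqrt m\}^m$. Let $T=\pm1$ have conditional mean $\beta_0(A-2U)$, where $\beta_0\in\{0,1/3\}$. These laws satisfy \eqref{model}.

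At $\pi=0$, both values of $\beta_0$ give the same law $P_0$ of $(\Z,A,T)$, under which the three variables are independent. Under $P_0$, $AT$ and $A^2$ are uncorrelated and nondegenerate. Since $\sup|\nu-1/2|\to0$, Assumption \ref{a1}(i)--(ii) holds and $\mu_n^2\asymp n\tau^2$.

The density with respect to $P_0$ is $1+\pi\tp\Z\,h$, where $h=-2$ if $A=0$ and $h=2(1+\beta_0AT)$ otherwise. Draw $\pi$ and $\pi'$ independently and uniformly, and put $c_2=\E_{P_0}h^2\le9$. The likelihood ratio of the $n$-sample mixture has second moment
\[
\E(1+c_2\pi\tp\pi')^n\le\exp\{c_2^2n^2\tau^4/(2m)\}\to1 .
\]
Both mixtures therefore converge to $P_0^n$ in total variation. Independent censoring cannot increase their distance, so no test separates the two values of $\beta_0$. \qed

\section{Proof of Theorem \ref{test}}

Suppose that $(1-\sigma^2)\tr\Delta=O(\sqrt m)$. Then all the hypotheses of Lemma \ref{gel}(iii) hold, and $2n\hat Q(\hat\beta)=\|S\|^2+o_p(\sqrt m)$. Also $\E\|S\|^2=m-(1-\sigma^2)\tr\Delta$ and $\tr\Gamma^2\sim m$. Lemma \ref{quad} gives
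\[
J_n+\frac{(1-\sigma^2)\tr\Delta}{\sqrt{2m}}\xrightarrow{d}N(0,1).
\]
This proves (i). It also proves (ii) along subsequences on which $\tr\Delta/\sqrt m$ is bounded.

If $\sigma=0$ and $\tr\Delta/\sqrt m\to\infty$, then Lemmas \ref{quad} and \ref{gel}(ii) give
\[
2n\hat Q(\hat\beta)\le2n\hat Q(\beta_0)=m-\tr\Delta+O_p(\sqrt m).
\]
Hence $J_n\xrightarrow{p}-\infty$. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ackerberg, D. A. and Devereux, P. J. (2009). Improved JIVE estimators for overidentified linear models with and without heteroskedasticity. \emph{Review of Economics and Statistics} 91, 351--362.
\item Anatolyev, S. (2013). Instrumental variables estimation and inference in the presence of many exogenous regressors. \emph{Econometrics Journal} 16, 27--72.
\item Andersen, P. K., Borgan, O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
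\item Bravo, F., Escanciano, J. C. and Van Keilegom, I. (2020). Two-step semiparametric empirical likelihood inference. \emph{Annals of Statistics} 48, 1--26.
\item Bu, Q., Su, W., Zhao, X. and Liu, Z. (2025). Semiparametric causal inference for right-censored outcomes with many weak invalid instruments. arXiv:2509.13176.
\item Bu, Q., Su, W., Zhang, X., Zhao, X. and Liu, Z. (2026). Identification and inference for structural accelerated failure time models via instrument interactions. arXiv:2605.28341.
\item Durbin, J. (1973). \emph{Distribution Theory for Tests Based on the Sample Distribution Function}. SIAM.
\item Han, C. and Phillips, P. C. B. (2006). GMM with many moment conditions. \emph{Econometrica} 74, 147--192.
\item Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \emph{Annals of Statistics} 37, 1079--1111.
\item Hoffman, E. B., Sen, P. K. and Weinberg, C. R. (2001). Within-cluster resampling. \emph{Biometrika} 88, 1121--1134.
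\item Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business \& Economic Statistics} 30, 67--80.
\item Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89, 2663--2686.
\item Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62, 1349--1382.
\item Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. \emph{Econometrica} 77, 687--719.
\item Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. \emph{Annals of Statistics} 10, 475--478.
\item Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology}, 297--331. Birkh\"auser.
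\item Stephens, M. A. (1978). On the half-sample method for goodness-of-fit. \emph{Journal of the Royal Statistical Society, Series B} 40, 64--70.
\item Tchetgen Tchetgen, E., Sun, B. and Walter, S. (2021). The GENIUS approach to robust Mendelian randomization inference. \emph{Statistical Science} 36, 443--464.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wang, R., Chan, K. C. G. and Ye, T. (2025). GMM with many weak moment conditions and nuisance parameters: general theory and applications to causal inference. arXiv:2505.07295.
\item Ye, T., Liu, Z., Sun, B. and Tchetgen Tchetgen, E. (2024). GENIUS-MAWII: for robust Mendelian randomization with many weak invalid instruments. \emph{Journal of the Royal Statistical Society, Series B} 86, 1045--1067.
\end{list}

\end{document}
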